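\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\title{Admissible Kernels and Their Equivalence\\ to Weighted Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear estimators of the $q$th derivative of a regression function at a fixed
point are studied for an arbitrary design on an interval. They are compared by
their maximal mean square error, for all error variances and all pointwise
bounds on the $p$th derivative ($p>q$, $p\ge2$). Three classes are shown to
coincide: the admissible kernels, the kernels of weighted least squares splines
of degree $p-1$, and the kernels of smoothing splines with non-negative weights
and a non-negative variable penalty. The weights, knots and penalty may depend
on the estimation point. A kernel is in this class if and only if its Peano
kernel has finitely many zeros between the extreme data points used and, on
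every subinterval, the sign changes of the kernel outnumber these zeros by at
most $p-1$. Any kernel with $p-1+k$ sign changes is equaled or uniformly
improved by a least squares spline with at most $k$ knots. When the variances
are known to be equal, local polynomial regression at the edge is admissible
with the linear weighting, but on fine equispaced grids it is inadmissible with
the Epanechnikov weighting.
\end{abstract}

\section{Introduction}

A function $f$ is measured at the points $0\le x_1<\dots<x_N\le1$ with the
results $y_i=f(x_i)+\varepsilon_i$. The errors are independent, with mean zero
and variances $\sigma_i^2>0$. We wish to recover $f^{(q)}(t)$ at a given
$t\in[0,1]$ by a linear estimator, $\sum K_iy_i$, using information on the size
of $f^{(p)}$. Throughout, $0\le q<p$ and $2\le p\le N$.

The kernel, $K$, can be written down directly, or it can arise from a fit: a
local polynomial, a least squares (regression) spline, or a smoothing spline.
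The passage from a fit to its kernel has been studied at length. For smoothing
splines see Silverman (1984), for regression and penalized splines see Schwarz
and Krivobokova (2016), and for splines with a variable penalty see Pintore,
Speckman and Holmes (2006) and Wang, Du and Shen (2013).

The opposite passage is understood for local polynomials. Sidorenko and Riedel
(1993, Theorem~3) proved that a kernel satisfying the moment conditions comes
from a polynomial fit of degree $p-1$ with non-negative weights exactly when it
changes sign no more than $p-1$ times. The cubic case goes back to Henderson
(1916); see Loader (1999, Chapter~1). Spline kernels generally oscillate more
than this. So do the minimax linear kernels for a bounded second derivative,
found by Zhao (1997) in the interior and by Gao (2018) at the edge. We know of
no earlier test which tells whether an oscillating kernel comes from a spline
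fit, or whether its oscillations serve any purpose.

{\em In this article, we show that these two questions have the same answer,
and we give it in terms of sign changes. A kernel is either the kernel of a
weighted spline, or else there is a weighted spline whose maximal mean square
error (MSE) is smaller for all variances and all bounds on $|f^{(p)}|$.}
Roughly, every sign change beyond the first $p-1$ must be paid for by a zero of
the Peano kernel, the function which determines the bias. These zeros supply
the knots. The same kernels result whether ``spline'' means a regression spline
or a smoothing spline. As in the local polynomial case, the equivalence is
exact for every design, and the parameters of the fit may depend on $t$.

Parts of this picture have well known relatives. A smoothing spline is minimax
linear over an associated quadratic class (Li (1982)), and admissible linear
estimators are Bayes rules in an extended sense (LaMotte (1982)). Our link
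between admissibility and smoothing splines is an instance of these principles.
For data without noise, Micchelli, Rivlin and Winograd (1976) and Gaffney and
Powell (1976) showed that the optimal recovery under a constant bound on
$|f^{(p)}|$ is interpolation by a spline of degree $p-1$. For noisy data on a
general design, the minimax linear estimator is computed by convex programming
(Donoho (1994), Imbens and Wager (2019)). What we add is the sign change
criterion, and the fact that every admissible estimator, the minimax ones
included, is a least squares fit with non-negative weights by a spline of
degree $p-1$.

Section~2 defines admissibility, and Section~3 describes the kernels of the two
spline estimators. The equivalence theorem is stated in Section~4. In
Section~5, we deduce that regression splines form the minimal complete class of
linear estimators and show that the knots cannot be dispensed with. In
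Section~6, we turn to known variances and compare weightings for local
polynomial regression at the edge. The longer proofs are in the appendices.

\section{Maximal Mean Square Error and Admissible Kernels}

By a {\em kernel} we mean a vector $K=(K_1,\dots,K_N)$ which satisfies the
moment conditions: $\sum K_iP(x_i)=P^{(q)}(t)$ for all polynomials $P$ of
degree less than $p$. Nothing is required of the $p$th moment. If $f^{(p-1)}$
is absolutely continuous, Taylor's formula gives the bias as
\[
 \sum_i K_if(x_i)-f^{(q)}(t)=\int_0^1\psi(x)f^{(p)}(x)\,dx\;,
\]
where $\psi=\psi_K$ is the {\em Peano kernel},
\begin{equation}\label{peano}
 \psi(x)=\sum_i K_i\frac{(x_i-x)_+^{p-1}}{(p-1)!}
          -\frac{(t-x)_+^{p-1-q}}{(p-1-q)!}\;.
\end{equation}
The value at $x=t$, where $\psi$ may jump, plays no role. By the moment
conditions,
\begin{equation}\label{left}
 \psi(x)=(-1)^p\sum_i K_i\frac{(x-x_i)_+^{p-1}}{(p-1)!}
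 \qquad\mbox{for } x<t\;.
\end{equation}

Let $M$ be a bounded non-negative measurable function. Over all $f$ with
$|f^{(p)}(x)|\le M(x)$, the maximal MSE is
\begin{equation}\label{risk}
 R(K;\sigma,M)=\sum_i\sigma_i^2K_i^2+\left(\int_0^1M|\psi_K|\,dx\right)^2.
\end{equation}
A linear estimator that violates the moment conditions has infinite maximal
MSE, so only kernels need be considered.

We say that $K'$ {\em dominates} $K$ if $R(K';\sigma,M)\le R(K;\sigma,M)$ for
all $\sigma$ and $M$. Making one variance large, or making $M$ large on a short
interval, we see that this is the same as
\begin{equation}\label{dom}
 |K'_i|\le|K_i|\ \mbox{ for all } i\;,\qquad
 |\psi_{K'}(x)|\le|\psi_K(x)|\ \mbox{ for all } x\ne t\;.
\end{equation}
A kernel is {\em admissible} if no other kernel dominates it. If $K'\ne K$
dominates $K$, then $(K+K')/2$ has strictly smaller risk than $K$ for every
$\sigma$ and $M$.

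The ordering (\ref{dom}) is not tied to squared error. Let the errors be
symmetric and let $\ell$ be an even convex loss. The maximal risk is
$E\,\ell(B+\sum K_i\varepsilon_i)$ with $B=\int M|\psi|$. This is convex and
even in each of $B,K_1,\dots,K_N$, so it does not increase when $K$ is replaced
by a dominating kernel.

We name a vector $\delta$ {\em null} if $\sum\delta_iP(x_i)=0$ for all
polynomials of degree less than $p$, and we put
\[
 d_\delta(x)=\sum_i\delta_i\frac{(x_i-x)_+^{p-1}}{(p-1)!}
            =(-1)^p\sum_i\delta_i\frac{(x-x_i)_+^{p-1}}{(p-1)!}\;.
\]
The functions $d_\delta$ are precisely the compactly supported $C^{p-2}$
piecewise polynomials of degree at most $p-1$ with breaks at the data points.
The jump of $d_\delta^{(p-1)}$ at $x_i$ is $(-1)^p\delta_i$, and
$\psi_{K-\delta}=\psi_K-d_\delta$.

A null vector $\delta\ne0$ is {\em improving} for $K$ if
$\delta_i=\theta_iK_i$ and $d_\delta=\theta\psi_K$, where the numbers
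$\theta_i$ and the function $\theta$ are non-negative and bounded. In that case
$K-\eta\delta$ dominates $K$ for small $\eta>0$. Conversely, if $K'\ne K$
dominates $K$, then $K-K'$ is improving. Hence {\em a kernel is admissible if
and only if it has no improving vector.}

\section{Kernels of Spline Estimators}

Choose finitely many knots, each with a multiplicity of at most $p-1$. Let
$\mathcal G$ be spanned by the polynomials of degree less than $p$ and, for
each knot $\zeta$ of multiplicity $r$, by the functions
$g_{\zeta,j}(x)=(x-\zeta)_+^{p-1-j}/(p-1-j)!$, $0\le j<r$. Knots are always
counted with multiplicity. Given weights $w_i\ge0$, the {\em regression spline}
$\hat g$ minimizes $\sum w_i(y_i-g(x_i))^2$ over $\mathcal G$. The estimate is
$\hat g^{(q)}(t)$, and we require that it be the same for all minimizers. If
$t$ is a knot, we use one of the two one-sided derivatives. With no knots, this
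is local polynomial regression.

The requirement means that the functional $g\mapsto g^{(q)}(t\pm)$ on
$\mathcal G$ is represented by an element of $\mathcal G$ in the semi-inner
product $\sum w_ig(x_i)\tilde g(x_i)$. By the normal equations, $K$ is
therefore the kernel of the regression spline if and only if it is unbiased for
every function in $\mathcal G$ and
\begin{equation}\label{factor}
 K_i=w_i\,g(x_i)\qquad\mbox{for some } g\in\mathcal G\;.
\end{equation}
Differentiating (\ref{peano}), we find
\begin{equation}\label{exact}
 \sum_iK_i\,g_{\zeta,j}(x_i)-g_{\zeta,j}^{(q)}(t\pm)
   =(-1)^j\psi^{(j)}(\zeta\mp)\;.
\end{equation}
Thus unbiasedness means that $\psi$ vanishes at each knot to an order at least
equal to its multiplicity. The side matters only when $\zeta=t$.

For the {\em smoothing spline}, we take weights $w_i\ge0$ and a bounded
measurable penalty $\lambda\ge0$, and minimize
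\[
 \sum_iw_i(y_i-g(x_i))^2+\int_0^1\lambda(x)\,g^{(p)}(x)^2\,dx\;.
\]
Since $\lambda$ may vanish, we define the estimate as the limit of $g^{(q)}(t)$
along a minimizing sequence in $C^p[0,1]$. We require a finite limit for all
data and all minimizing sequences. When $\lambda$ is bounded away from zero and
at least $p$ weights are positive, this is the usual estimator.

Put $Tg=((g(x_i))_i,\,g^{(p)})$ in the Hilbert space
$\ell_2(w)\oplus L_2(\lambda)$, so that we minimize the distance from $Tg$ to
$(y,0)$. The requirement holds if and only if $|g^{(q)}(t)|\le C\|Tg\|$; for
necessity take $y=0$. Then $g^{(q)}(t)=\langle Tg,(u,v)\rangle$ for a unique
$(u,v)$ in the closure of the range of $T$, and the estimate is
$\langle(y,0),(u,v)\rangle$. Its kernel is $K_i=w_iu_i$, and its Peano kernel
is $-\lambda v$. Now consider
\begin{equation}\label{Q}
 Q(K')=\sum_i\frac{K_i'^{\,2}}{w_i}+\int_0^1\frac{\psi_{K'}^2}{\lambda}\,dx\;,
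\end{equation}
with $0/0=0$ and $c/0=\infty$ for $c>0$. A kernel $K'$ with $Q(K')<\infty$
gives a representer $(K'/w,-\psi_{K'}/\lambda)$ of the same functional. Its
squared norm is $Q(K')$, and its projection on the closed range is $(u,v)$.
Thus {\em the smoothing spline is defined exactly when $Q$ is finite for some
kernel, and its kernel is then the unique minimizer of $Q$.}

\section{Equivalence of Spline and Kernel Estimators}

Let $x_L$ and $x_R$ be the first and the last data points at which $K_i\ne0$.
For $L\le a\le b\le R$, let $S(a,b)$ be the number of sign changes in
$K_a,\dots,K_b$ after the zeros are deleted, and put $S(K)=S(L,R)$. Let
$Z(a,b)$ be the number of zeros of $\psi$ in the open interval $(x_a,x_b)$,
counted with multiplicity. The multiplicity at a point is the larger of the
orders to which $\psi$ vanishes from the left and from the right. At an
isolated zero it is at most $p-1$, and the two orders can differ only at $t$.

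\medskip
\noindent{\bf Theorem~1.}
{\em Let $p\ge2$. For any design and any $t$, the following properties of a
kernel $K$ are equivalent.
\begin{enumerate}
\item[(i)] $K$ is admissible.
\item[(ii)] $K$ is the kernel of a regression spline of degree $p-1$ with
non-negative weights.
\item[(iii)] $K$ is the kernel of a smoothing spline with non-negative weights
and a non-negative penalty on the $p$th derivative.
\item[(iv)] The Peano kernel has finitely many zeros in $(x_L,x_R)$, and
\begin{equation}\label{crit}
 S(a,b)\le p-1+Z(a,b)\qquad\mbox{for all } L\le a<b\le R\;.
\end{equation}
\end{enumerate}
When they hold, the least possible number of knots in (ii) is
$\max\{0,\,S(K)-p+1\}$. If, in addition, the zeros of $\psi$ in $(x_L,x_R)$ are
simple and different from $t$, the penalty in (iii) can be chosen bounded away
from zero.}
\medskip

The proof is in Appendix~B. The main step is to build an improving vector out
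of any violation of (\ref{crit}).

The case with no knots is the theorem of Sidorenko and Riedel. Indeed, let
$S(K)\le p-1$. Then (\ref{crit}) is automatic. Also $\psi$ cannot vanish on an
interval inside $(x_L,x_R)$, because the part of $K$ on the side away from $t$
would be a nonzero null vector, and such a vector has at least $p$ sign
changes.

As a small illustration, take $p=2$, $q=0$, $t=0$ and $x_i=i/3$, $i=1,2,3$. The
kernels are $(2+s,\,-1-2s,\,s)$, with $\psi(x_1)=-1/3$ and $\psi(x_2)=s/3$.
For $-2\le s\le0$ there is one sign change, and we have local linear
regression. For $s>0$ there are two, but $\psi$ has a zero between $x_1$ and
$x_2$, and the estimator fits a broken line with its knot at that zero. For
$s<-2$ there are two sign changes and no zero. Here an increase in $s$ reduces
every $|K_i|$ and does not increase $|\psi|$ anywhere.

The implication from (iii) to (ii) is of interest even for the standard cubic
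spline.

\medskip
\noindent{\bf Corollary~2.}
{\em For any design and any fixed $t$, the value at $t$ of a cubic smoothing
spline with a given smoothing parameter equals the value at $t$ of a continuous
broken line fitted by least squares with non-negative weights. The knots and
weights may depend on $t$ but do not depend on the $y_i$.}

\section{Complete Class of Linear Estimators}

Given a kernel $K$, consider the kernels $K'$ with $K'_i=\theta_iK_i$ and
$\psi_{K'}=\theta\psi_K$, where $\theta_i$ and $\theta$ take values in $[0,1]$.
They form a compact convex set which contains $K$. Let $K^*$ minimize
$\sum K_i'^{\,2}$ on this set. If $\delta$ were improving for $K^*$, then for
small $\eta>0$ the kernel $K^*-\eta\delta$ would lie in the set and have a
smaller sum of squares. So $K^*$ is admissible. It dominates $K$, and
$S(K^*)\le S(K)$. By Theorem~1, we obtain

\medskip
\noindent{\bf Theorem~3.}
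{\em Let $k\ge0$. Every kernel with at most $p-1+k$ sign changes is dominated
by a regression spline of degree $p-1$ with non-negative weights and at most
$k$ knots. No such spline is dominated by another kernel. Thus the regression
splines form the minimal complete class of linear estimators.}
\medskip

For given $\sigma$ and $M$, the risk (\ref{risk}) is strictly convex and tends
to infinity with $K$. Its minimizer is unique, and hence admissible. This
yields

\medskip
\noindent{\bf Corollary~4.}
{\em For any design, any variances and any bound $M(x)$, the minimax linear
estimator of $f^{(q)}(t)$ is a regression spline of degree $p-1$ with
non-negative weights. Its kernel satisfies {\rm(\ref{crit})}.}
\medskip

For Gaussian errors, the maximal MSE of this estimator is within a factor
$1.25$ of the minimum over all estimators, linear or not (Donoho (1994)).

When $M$ is constant, $p$ is small and the data are regularly spaced, local
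polynomials with a good weighting are known to be nearly minimax linear
(Armstrong and Koles\'ar (2020)). When $M$ varies, the knots can make an
arbitrarily large difference.

\medskip
\noindent{\bf Theorem~5.}
{\em Let $N>p$ and $t<x_1$. For every $C$ there are $\sigma$ and $M$ such that
each regression spline of degree $p-1$ with fewer than $N-p$ knots has maximal
MSE more than $C$ times that of the minimax linear estimator. In particular,
this applies to every local polynomial regression of degree $p-1$.}

\section{Admissible Weightings for Known Variances}

Now let the variances be fixed. We say that $K$ is {\em $\sigma$-admissible} if
no other kernel $K'$ satisfies $R(K';\sigma,M)\le R(K;\sigma,M)$ for all $M$.
Taking $M=0$ and then $M$ large, we see that this inequality means
$\sum\sigma_i^2K_i'^{\,2}\le\sum\sigma_i^2K_i^2$ and
$|\psi_{K'}|\le|\psi_K|$. A $\sigma$-admissible kernel is admissible, so
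Theorem~1 applies to it. There is now a further restriction on its shape.

We call $K$ {\em definite}, with sign $s=\pm1$, if the support of $\psi$ is an
interval $[\alpha,\beta]$, and $s\psi$ is positive on $(\alpha,\beta)$,
one-sided limits included.

\medskip
\noindent{\bf Theorem~6.}
{\em (a) Every smoothing spline with $w_i=\sigma_i^{-2}$ is
$\sigma$-admissible. Every $\sigma$-admissible kernel is a limit of kernels of
such splines, each with a penalty bounded away from zero.

(b) Let $K$ be definite with sign $s$, and consider the values
$s\sigma_i^2K_i$ at the data points in $[\alpha,\beta]$. For
$\sigma$-admissibility it is necessary that their $p$th divided differences at
consecutive points be non-positive. It is sufficient that they be the values of
a function $g\in C^p$ with $g^{(p)}\le0$. If $p=2$, the necessary condition is
also sufficient.}
\medskip

For example, let $p=2$, $q=0$, and let the variances be equal. By
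(\ref{peano}) and (\ref{left}), a non-negative kernel which uses at least two
points is definite with $s=1$. So {\em it is $\sigma$-admissible if and only if
it is concave on the data points in $[x_L,x_R]$.} The Epanechnikov shape is
concave, while the biweight and tricube shapes are not. Admissibility for the
integrated error of a density estimate is a different notion, under which the
Epanechnikov kernel is inadmissible (Cline (1988)).

At the edge, Sidorenko and Riedel (1993) and Cheng, Fan and Marron (1997) found
that the linear weighting gives a smaller leading order MSE than the
Epanechnikov (Bartlett--Priestley) weighting $1-u^2$. Theorem~6 shows that the
latter has a defect which no choice of $M$ removes.

\medskip
\noindent{\bf Theorem~7.}
{\em Let the variances be equal and $t=0<x_1$. Consider local polynomial
regression of degree $p-1\ge1$ with the weights $W(x_i/h)$ for $x_i<h$ and zero
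otherwise.

(a) If $W(u)=1-u$ or $W(u)=1$, the estimator is $\sigma$-admissible for every
design with at least $p$ points in $(0,h)$.

(b) Let $W\in C^p[0,1]$ be positive on $[0,1)$, let $W'(0)=0$, and let $W$ not
be constant on any interval $[0,c]$. If $x_i=i/N$, $h\le1$, and $Nh$ is
sufficiently large, the estimator is not $\sigma$-admissible.}
\medskip

Part (b) covers the Epanechnikov, biweight, tricube and truncated Gaussian
weightings. For each of them, a single competitor has strictly smaller maximal
MSE for every bound $M$. The theorem makes no claim about the size of the gain.

\section{Conclusion}

In Section~4, we have identified the kernels which are splines. For estimation
at a fixed point of an interval, with $p\ge2$, weighted regression splines and
weighted smoothing splines with a variable penalty give the same estimators.
These are the admissible linear estimators, and they are recognized by
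comparing the sign changes of the kernel with the zeros of its Peano kernel. In
Section~5, we have shown that every other kernel is uniformly improved by a
regression spline, with at most one knot for each sign change in excess of
$p-1$. Local polynomial regression is the part of this complete class which has
no knots. In Section~6, we have found that knowledge of the variances restricts
the shape of the kernel as well. On fine equispaced grids, this rules out the
common bell-shaped weightings at the edge.

\vspace{8mm}
\noindent{\Large\bf Appendix~A.\ \ Zeros of Splines}
\vspace{3mm}

The following is a form of the classical Rolle count for splines (see Schumaker
(1981, Chapter~4)). We prove it in the version we use.

\medskip
\noindent{\bf Lemma~8.}
{\em Let $u(x)=\sum c_i(x-x_i)_+^{p-1}$ with $c\ne0$. Suppose that
$\sum c_ix_i^j=0$ for $0\le j<k$, where $0\le k\le p$. Then $u$ has at most
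$S(c)-k$ isolated zeros on the real line, counted with multiplicity, where
$S(c)$ is the number of sign changes of $c$. The same holds with $(x_i-x)_+$ in
place of $(x-x_i)_+$.}

\medskip
\noindent{\bf Proof.}
For $j\le p-2$, the function $u^{(j)}$ is continuous. Let $Z_j$ be the number
of bounded components of its zero set, where a one-point component is counted
with its multiplicity. Let $Z_{p-1}$ be the number of sign changes of the step
function $u^{(p-1)}$, and let $Z_p=S(c)$. Every $u^{(j)}$ vanishes far to the
left, and for $j\ge p-k$ it also vanishes far to the right. It suffices to show
that $Z_{j+1}\ge Z_j$ for $0\le j<p$, with strict inequality if $j\ge p-k$.

Let $j\le p-2$, and let the zero set of $u^{(j)}$ have $m$ bounded components.
Its complement has at least $m$ bounded components, and $m+1$ if $j\ge p-k$. On
each of these, $u^{(j+1)}$ takes both signs, which contributes at least one to
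$Z_{j+1}$. In addition, an isolated zero of $u^{(j)}$ of multiplicity $r\ge2$
is an isolated zero of $u^{(j+1)}$ of multiplicity $r-1$. (For $j=p-2$, all
multiplicities are one.) This gives the claim for $j\le p-2$.

Finally, a step function which starts from zero and takes $m+1$ values of
alternating signs has $m+1$ jumps of alternating signs. It has $m+2$ if it
returns to zero. The last assertion of the lemma follows by reflection.
\hfill$\Box$

\medskip
We draw two consequences. First, let $\delta\ne0$ be null and let $[x_a,x_b]$
be a connected component of the support of $d_\delta$. Then
$(\delta_a,\dots,\delta_b)$ is null by itself, and the case $k=p$ gives
\[
 S(\delta_a,\dots,\delta_b)\;\ge\;
   p+\#\{\mbox{zeros of } d_\delta\mbox{ in }(x_a,x_b)\}\;.
 \tag{A.1}
\]

Second, let $t<x_L$, and let $\psi$ vanish on no interval inside $(x_L,x_R)$.
The function $\sum K_i(x_i-x)_+^{p-1}/(p-1)!$ equals $\psi$ for $x>t$ and
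equals $(t-x)^{p-1-q}/(p-1-q)!$ for $x\le x_L$. So it has a zero of
multiplicity $p-1-q$ at $t$, and no zero in $(t,x_L]$. The case $k=q$ gives
\[
 \#\{\mbox{zeros of }\psi\mbox{ in }(t,x_R)\}\;\le\;S(K)-p+1\;.
 \tag{A.2}
\]

\vspace{8mm}
\noindent{\Large\bf Appendix~B.\ \ Proof of Theorem~1}
\vspace{3mm}

We prove (ii)$\Rightarrow$(i), (iii)$\Rightarrow$(i), (i)$\Rightarrow$(iv),
(iv)$\Rightarrow$(ii) and (i)$\Rightarrow$(iii).

\medskip
\noindent{\bf Proof that (ii) implies (i).}
Let $K'$ dominate $K$. Then $\psi_{K'}$ vanishes, from either side of any
point, to at least the same order as $\psi_K$. By (\ref{exact}), $K'$ is also
unbiased on $\mathcal G$. With $g$ from (\ref{factor}),
\[
 \sum K'_ig(x_i)=\sum K_ig(x_i)=\sum|K_i|\,|g(x_i)|\;.
\]
Since $|K'_i|\le|K_i|$, and $g(x_i)\ne0$ whenever $K_i\ne0$, we get $K'=K$.

\medskip
\noindent{\bf Proof that (iii) implies (i).}
If $K'$ dominates $K$, then $Q(K')\le Q(K)$. The minimizer of (\ref{Q}) is
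unique, so $K'=K$.

\medskip
In the rest of this appendix, we discard the points with $K_i=0$, giving them
weight zero, and renumber the others $x_1<\dots<x_n$. This does not affect
admissibility or (iv). The reflection $x\mapsto1-x$ changes $K$ and $\psi$ only
by constant signs and a reversal of order, so we may use it freely.

\medskip
\noindent{\bf Proof that (i) implies (iv).}
Let $K$ be admissible. We may assume that $n\ge2$.

{\em Step 1. The zeros of $\psi$ in $(x_1,x_n)$ are finite in number. At such a
zero $z\ne t$, $\psi$ changes sign exactly when the multiplicity is odd.}

Suppose $\psi$ vanishes near a point $c\in(x_1,x_n)$. We may take $c$ different
from $t$ and from the data points and, after a reflection, $c<t$. By
(\ref{left}), $\psi\cdot1_{\{x<c\}}=d_\delta$, where $\delta_i=K_i$ for $x_i<c$
and $\delta_i=0$ otherwise. This $\delta$ is improving, which is impossible. As
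$\psi$ is piecewise polynomial, its zeros in $(x_1,x_n)$ are finite in number.

The claim on signs follows from Taylor's formula, unless $z$ is a data point
$x_i$ and the multiplicity is $p-1$. In that case we may assume $z<t$. The
numbers $A=\psi^{(p-1)}(z-)$ and $B=\psi^{(p-1)}(z+)$ are nonzero, and we must
show that $AB>0$. We have $\psi\cdot1_{\{x<z\}}=d_\delta$, where
$\delta_j=K_j$ for $j<i$, $\delta_i=(-1)^p(-A)$, and $\delta_j=0$ for $j>i$.
Also $K_i=(-1)^p(B-A)$. If $AB<0$, then $\delta_iK_i>0$ and $\delta$ is
improving. Hence $AB>0$.

{\em Step 2. A violation extends to the end of the kernel.}

We call a pair $a<b$ a window, and put $e(a,b)=S(a,b)-Z(a,b)$. Let $1<a<b$ and
$x_a<t$. On $(x_1,x_a]$, the function $\psi$ is a constant multiple of
$\sum_{i<a}K_i(x-x_i)_+^{p-1}$. By Lemma~8 with $k=0$, it has at most
$S(1,a-1)$ zeros there. Therefore
\[
 e(1,b)\;\ge\;e(a,b)+S(a-1,a)\;. \tag{B.1}
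\]
By reflection, $e(a,n)\ge e(a,b)$ whenever $x_b>t$.

{\em Step 3. Adjustment of the count at $t$.}

If $x_1<t<x_n$, let $r\ge0$ be the multiplicity of $\psi$ at $t$. Choose
$r^*\in\{r,r+1\}$ to be odd if $\psi$ changes sign at $t$, and even otherwise.
Define $Z^*$ and $e^*$ as $Z$ and $e$, but with $t$ counted $r^*$ times. If
$t\notin(x_1,x_n)$, put $Z^*=Z$ and $e^*=e$. Inequality (B.1) holds for $e^*$
too, because $t\notin(x_1,x_a]$. We call a window {\em bad} if $e^*\ge p$.

Suppose (\ref{crit}) fails, so that $e(a,b)\ge p$ for some window. We claim
that a bad window exists. This is clear if $t\notin(x_a,x_b)$. Otherwise,
Step~2 gives $e(1,n)\ge p$, and so $e^*(1,n)\ge p-1$. By (\ref{left}), the sign
of $\psi$ just to the right of $x_1$ is that of $(-1)^pK_1$. By (\ref{peano}),
its sign just to the left of $x_n$ is that of $K_n$. By Step~1 and the choice
of $r^*$, it follows that $e^*(1,n)$ has the parity of $p$. Hence
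$e^*(1,n)\ge p$.

{\em Step 4. A minimal bad window.}

If some bad window does not contain $t$ in its interior, we reflect, if
necessary, so that its right end satisfies $x_b\le t$. Otherwise we take any
bad window $(a,b)$. In both cases, every bad window $(a',b')$ with $b'\le b$
has $x_{a'}<t$. In particular, $x_1<t$, and $(1,b)$ is bad by (B.1).

Replace $b$ by the least index for which $(1,b)$ is bad. The property just
stated is preserved. Put $e^*(1,1)=0$. When $c$ increases by one, $e^*(1,c)$
increases by at most one, and it can increase only at a sign change of $K$.
Hence $e^*(1,b)=p$ and $K_{b-1}K_b<0$. With $k=Z^*(1,b)$, the sequence
$K_1,\dots,K_b$ consists of $k+p+1$ blocks of constant sign. Let
\[
 1=a_0<a_1<\dots<a_{k+p}=b
\]
be the first indices of these blocks.

Among the windows $(a_i,a_j)$, only $(1,b)$ is bad. For $i=0$, this is the
minimality of $b$. If $(a_i,a_j)$ were bad with $i>0$, then $x_{a_i}<t$, and
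(B.1) would give $e^*(1,a_j)\ge p+1$. But $e^*(1,c)\le p$ for all $c\le b$.

{\em Step 5. Construction of an improving vector.}

The null vectors supported on $a_0,\dots,a_{k+p}$ form a space of dimension
$k+1$. At each point $z\in(x_1,x_b)$ which is counted $m$ times in $Z^*$, we
impose $d_\delta^{(j)}(z+)=0$ for $0\le j<m$. These are $k$ linear conditions,
so there is a solution $\delta\ne0$.

Take any nonzero solution, and let $[x_{a_i},x_{a_j}]$ be a component of the
support of $d_\delta$. By (A.1),
\begin{align*}
 S(a_i,a_j)=j-i&\;\ge\;S(\delta_{a_i},\dots,\delta_{a_j})\\
 &\;\ge\;p+\#\{\mbox{zeros of }d_\delta\mbox{ in }(x_{a_i},x_{a_j})\}
 \;\ge\;p+Z^*(a_i,a_j)\;.
\end{align*}
So this window is bad, and it must be $(1,b)$. Since $e^*(1,b)=p$, equality
holds throughout. Thus every nonzero solution has $[x_1,x_b]$ as the support of
$d_\delta$, its entries $\delta_{a_0},\dots,\delta_{a_{k+p}}$ strictly
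alternate, and $d_\delta$ has exactly the prescribed zeros and multiplicities
in $(x_1,x_b)$.

Moreover, $d_\delta$ has no zero of multiplicity $p-1$ at an interior point
$x_{a_i}$. Otherwise $d_\delta\cdot1_{\{x<x_{a_i}\}}$ would give a nonzero
solution with smaller support. Hence $d_\delta$ changes sign exactly at its
zeros of odd multiplicity. By Steps~1 and~3, these are exactly the points of
$(x_1,x_b)$ where $\psi$ changes sign.

Normalize $\delta$ so that $\delta_1K_1>0$. By the alternation,
$\delta_iK_i\ge0$ for all $i$. Since $x_1<t$, formula (\ref{left}) gives
$d_\delta/\psi=\delta_1/K_1>0$ just to the right of $x_1$. Therefore
$d_\delta/\psi\ge0$ on $(x_1,x_b)$. The ratio is bounded: at interior points
$d_\delta$ vanishes to at least the order of $\psi$, and at the two ends it
vanishes to order $p-1$. So $\delta$ is improving. This contradiction proves
(\ref{crit}).

\medskip
\noindent{\bf Proof that (iv) implies (ii).}
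Put $k=S(K)-p+1$. If $k\le0$, a polynomial $g$ with one simple root at each
sign change has degree less than $p$ and, with the proper sign, satisfies
$K_ig(x_i)>0$ for all $i$. We take $w_i=K_i/g(x_i)$. This is the argument of
Sidorenko and Riedel.

Let $k\ge1$, and number the blocks of constant sign of $K$ from $1$ to $k+p$.
For $1\le j\le k$, let $I_j$ be the open interval from the last point of block
$j$ to the first point of block $j+p$. Take any subfamily of these intervals. A
connected component of its union runs from the last point of a block $\alpha$
to the first point of a block $\beta+p$, and is formed by at most
$\beta-\alpha+1$ of the intervals. By (\ref{crit}), it contains at least
$\beta-\alpha+1$ zeros of $\psi$. Hall's marriage theorem now provides zeros
$\zeta_j\in I_j$, $1\le j\le k$, such that no zero is used more often than its
multiplicity. Let $\mathcal G$ have these knots. By (\ref{exact}), $K$ is
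unbiased on $\mathcal G$; if $t$ is a knot, we take the derivative from the
side opposite to that on which $\psi$ has the higher order.

By Gordan's alternative, either some $g\in\mathcal G$ satisfies $K_ig(x_i)>0$
for all $i$, or some $\delta\ne0$ with all $\delta_iK_i\ge0$ annihilates
$\mathcal G$. In the second case, $\delta$ is null and $d_\delta$ vanishes at
the knots with their multiplicities. Let $[x_a,x_b]$ be a component of its
support, with $x_a$ in block $\alpha$ and $x_b$ in block $\gamma$. The sequence
$\delta_a,\dots,\delta_b$ has at most $\gamma-\alpha$ sign changes. By (A.1),
$\gamma-\alpha\ge p$, and $(x_a,x_b)$ contains at most $\gamma-\alpha-p$ knots.
But it contains $I_\alpha,\dots,I_{\gamma-p}$, and hence $\gamma-\alpha-p+1$
knots. So the first case holds, and $w_i=K_i/g(x_i)$ gives (\ref{factor}).

Fewer knots are not possible. A spline of degree $p-1$ with $k'$ knots has at
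most $p-1+k'$ sign changes (Schumaker (1981, Chapter~4)), and by (\ref{factor})
the same bound holds for $S(K)$.

\medskip
\noindent{\bf Proof that (i) implies (iii).}
Let $V$ be the space of null vectors with $d_\delta=\theta\psi$ for some
bounded $\theta$. Let $\Omega$ be the disjoint union of $\{1,\dots,n\}$ and
$\{x:\psi(x)\ne0\}$. Counting measure and Lebesgue measure give a finite
measure $\mu$ on $\Omega$. For $\delta\in V$, define the bounded function
$H_\delta$ on $\Omega$ by $H_\delta(i)=\delta_i/K_i$ and
$H_\delta(x)=d_\delta(x)/\psi(x)$.

If $\delta\ne0$, neither $\delta$ nor $-\delta$ is improving. So $H_\delta$
takes each sign on a set of positive measure. The convex function
$\int\exp(H_\delta)\,d\mu$ therefore tends to infinity along every ray in $V$,
and it has a minimum point $\delta^*$. The function $m=\exp(H_{\delta^*})$ is
bounded away from zero and infinity, and
\[
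 \int mH_\delta\,d\mu=0\qquad\mbox{for all }\delta\in V\;. \tag{B.2}
\]
Set $w_i=K_i^2/m(i)$ and $\lambda=\psi^2/m$, with $\lambda=0$ where $\psi=0$. A
square integrable piecewise rational function is bounded, so $Q(K+\delta)$ is
finite exactly when $\delta\in V$. For these $\delta$, (B.2) gives
\[
 Q(K+\delta)=\int m(1+H_\delta)^2\,d\mu=Q(K)+\int mH_\delta^2\,d\mu\;.
\]
Hence $K$ minimizes $Q$, which proves (iii).

Suppose finally that the zeros of $\psi$ in $(x_1,x_n)$ are simple and
different from $t$. By Step~1, $\psi$ changes sign at each of them. If $\delta$
is null and $d_\delta\psi\ge0$, then $d_\delta$ vanishes at these zeros, and
$d_\delta/\psi$ is bounded. We may thus repeat the argument with $V$ the space
of all null vectors, with $[0,1]$ in place of $\{\psi\ne0\}$, and with
$H_\delta(i)=\delta_iK_i$ and $H_\delta(x)=d_\delta(x)\psi(x)$. Then (B.2) is
the condition that $K$ minimize $Q$ for $w_i=1/m(i)$ and $\lambda=1/m$. This
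penalty is bounded away from zero.
\hfill$\Box$

\vspace{8mm}
\noindent{\Large\bf Appendix~C.\ \ Proofs of Theorems~5, 6, 7}
\vspace{3mm}

\noindent{\bf Proof of Theorem~5.}
Choose $\zeta_j\in(x_j,x_{j+1})$ for $1\le j\le N-p$. The map
$\delta\mapsto(d_\delta(\zeta_j))_j$ is one-to-one on the null vectors. Indeed,
a component $[x_a,x_b]$ of the support of $d_\delta$ contains
$\zeta_a,\dots,\zeta_{b-p}$, whereas (A.1) allows only $b-a-p$ zeros. The null
vectors form a space of dimension $N-p$, so exactly one kernel $K$ has
$\psi(\zeta_j)=0$ for all $j$. A dominating kernel has the same zeros, so $K$
is admissible.

By Theorem~1, we may apply (A.2), which gives
\[
 \min\{R-1,\,N-p\}\;\le\;S(K)-p+1\;\le\;R-p\;.
\]
Since $p\ge2$, the minimum equals $N-p$, and so $S(K)=N-1$. A regression spline
with fewer than $N-p$ knots has a kernel $K'$ with fewer sign changes. Thus
$\max_i|K'_i-K_i|\ge\min_i|K_i|>0$.

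Let $\sigma_i=\eta$. Let $M=1/(2\eta)$ within distance $\eta$ of the points
$\zeta_j$, and $M=0$ elsewhere. As $\eta\to0$, we have
$R(K;\sigma,M)=O(\eta^2)$. The map which sends $\delta$ to the averages of
$d_\delta$ over these intervals converges to the invertible map above. Hence,
for small $\eta$,
\[
 \int M|\psi_{K'}|\,dx\;\ge\;c\max_i|K'_i-K_i|-O(\eta)\;,
\]
where $c>0$ and the $O(\eta)$ term do not depend on $K'$. So the risks of all
these $K'$ stay above a positive constant.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~6.}
(a) If $w_i=\sigma_i^{-2}$, a kernel with no larger variance and no larger
$|\psi|$ has no larger $Q$. The first claim follows from the uniqueness of the
minimizer of (\ref{Q}).

Now let $K$ be $\sigma$-admissible. For $\nu=1,2,\dots$, let $K^\nu$ minimize
\[
 \sum_i\sigma_i^2K_i'^{\,2}
 +\int_0^1\left\{\nu\,(\psi_{K'}^2-\psi_K^2)_+^2
                 +\nu^{-1}\psi_{K'}^2\right\}dx
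\]
over all kernels $K'$. The minimum is at most
$\sum\sigma_i^2K_i^2+O(1/\nu)$. So the $K^\nu$ are bounded, and every limit
point has no larger variance and no larger $|\psi|$ than $K$. Hence
$K^\nu\to K$. The stationarity condition is
\[
 \sum_i\sigma_i^2K_i^\nu\delta_i+\int_0^1v\,\psi_{K^\nu}d_\delta\,dx=0
 \quad\mbox{for all null }\delta\;,
\]
where $v=2\nu(\psi_{K^\nu}^2-\psi_K^2)_++1/\nu$. It says that $K^\nu$ minimizes
$Q$ for $w_i=\sigma_i^{-2}$ and $\lambda=1/v$.

(b) Let $\delta$ be $s$ times the coefficient vector of a $p$th divided
difference on points of $[\alpha,\beta]$. Then $sd_\delta$ is a non-negative
B-spline. It vanishes to order at least $p-1$ at $\alpha$ and $\beta$, so
$d_\delta/\psi$ is non-negative and bounded. For small $\eta>0$, the kernel
$K-\eta\delta$ has no larger $|\psi|$. Its variance is smaller if
$\sum\sigma_i^2K_i\delta_i>0$. This proves necessity.

Conversely, let $\delta\ne0$ be null and $|\psi_{K-\delta}|\le|\psi_K|$. Then
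$sd_\delta\ge0$, and both $d_\delta$ and $\delta$ are supported in
$[\alpha,\beta]$. Under the sufficient condition,
\[
 \sum_i\sigma_i^2K_i\delta_i=s\sum_i\delta_ig(x_i)
   =\int sd_\delta\,g^{(p)}\,dx\le0\;.
\]
So $K-\delta$ has strictly larger variance than $K$. If $p=2$, the non-negative
broken line $sd_\delta$ is a non-negative combination of B-splines on
consecutive points. The inequality $\sum\sigma_i^2K_i\delta_i\le0$ then follows
from the condition on divided differences.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~7.}
By (\ref{factor}), $K_i=w_iP(x_i)$ with $\deg P\le p-1$, and so $S(K)\le p-1$.
By Theorem~1, (A.2) applies. It shows that $S(K)=p-1$ and that $\psi$ has no
zeros in $(0,x_R)$. Thus $K$ is definite on $[0,x_R]$. Its sign is
$s=(-1)^{p-1-q}$, as we see near $0$, and this is also the sign of $K_R$, as we
see near $x_R$. All $p-1$ roots of $P$ lie to the left of $x_R$. Hence $s$ is
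the sign of the leading coefficient of $P$.

(a) The polynomial $g(x)=sW(x/h)P(x)$ has $g^{(p)}<0$ for $W=1-u$, and
$g^{(p)}=0$ for $W=1$. Theorem~6(b) applies.

(b) Put $m=Nh$ and $u_i=i/m$. Then $mh^qK_i=W(u_i)P_m(u_i)$ for $u_i<1$, where
$P_m$ is a polynomial of degree less than $p$. The Gram matrices are Riemann
sums, so as $m\to\infty$, $P_m$ converges to the polynomial $P_\infty\ne0$
determined by
\[
 \int_0^1WP_\infty U\,du=U^{(q)}(0)
 \qquad\mbox{for all polynomials } U \mbox{ of degree less than } p\;.
 \tag{C.1}
\]

We claim that $P_\infty$ has $p-1$ sign changes in $(0,1)$. Suppose it has only
$r\le p-2$, at $\xi_1,\dots,\xi_r$, and put $A(u)=\prod(\xi_j-u)$. If $r<q$,
take $U=A$. If $r\ge q$, take $U=(u+c)A$; since the coefficients of $A$
strictly alternate, there is a $c\ge0$ with $U^{(q)}(0)=0$. In both cases, the
right side of (C.1) is zero, while the integrand has one sign and does not
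vanish identically. This proves the claim. Thus
$P_\infty=\kappa\prod_{j=1}^{p-1}(u-\xi_j)$, with $\kappa\ne0$ and
$0<\xi_1<\dots<\xi_{p-1}<1$.

Suppose the estimator is $\sigma$-admissible along a sequence $m\to\infty$, and
put $G=WP_\infty$. Since $P_m$ has at most $p-1$ roots, $x_R/h\to1$. The $p$th
divided differences of $WP_m$ at consecutive points near any $u\in(0,1)$ tend
to $G^{(p)}(u)/p!$. By Theorem~6(b), $sG^{(p)}\le0$ on $[0,1]$.

The divided difference of $G$ at the $p+1$ points $0,0,\xi_1,\dots,\xi_{p-1}$
equals $\kappa W'(0)=0$. It is also the integral of $G^{(p)}$ against a
B-spline which is positive on $(0,\xi_{p-1})$. Hence $G^{(p)}=0$ on that
interval. So on $[0,\xi_{p-1}]$, $G$ is a polynomial of degree less than $p$
which vanishes at every $\xi_j$, and it is a multiple of $P_\infty$. This makes
$W$ constant on $[0,\xi_{p-1}]$, contrary to the assumption.
\hfill$\Box$

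\vspace{8mm}
\noindent{\bf References}
\medskip

Armstrong, T. B. and Koles\'ar, M. (2020).
Simple and honest confidence intervals in nonparametric regression.
{\em Quantitative Economics} {\bf 11} 1--39.

Cheng, M.-Y., Fan, J. and Marron, J. S. (1997).
On automatic boundary corrections.
{\em Ann.\ Statist.} {\bf 25} 1691--1708.

Cline, D. B. H. (1988).
Admissible kernel estimators of a multivariate density.
{\em Ann.\ Statist.} {\bf 16} 1421--1427.

Donoho, D. L. (1994).
Statistical estimation and optimal recovery.
{\em Ann.\ Statist.} {\bf 22} 238--270.

Gaffney, P. W. and Powell, M. J. D. (1976).
Optimal interpolation.
In: {\em Lecture Notes in Mathematics}, {\bf 506}, pp.~90--99.
Berlin: Springer.

Gao, W. Y. (2018).
Minimax linear estimation at a boundary point.
{\em J. Multivariate Anal.} {\bf 165} 262--269.

Henderson, R. (1916).
Note on graduation by adjusted average.
{\em Trans.\ Actuarial Soc.\ America} {\bf 17} 43--48.

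Imbens, G. and Wager, S. (2019).
Optimized regression discontinuity designs.
{\em Rev.\ Econ.\ Statist.} {\bf 101} 264--278.

LaMotte, L. R. (1982).
Admissibility in linear estimation.
{\em Ann.\ Statist.} {\bf 10} 245--255.

Li, K.-C. (1982).
Minimaxity of the method of regularization on stochastic processes.
{\em Ann.\ Statist.} {\bf 10} 937--942.

Loader, C. (1999).
{\em Local Regression and Likelihood.} New York: Springer.

Micchelli, C. A., Rivlin, T. J. and Winograd, S. (1976).
The optimal recovery of smooth functions.
{\em Numer.\ Math.} {\bf 26} 191--200.

Pintore, A., Speckman, P. and Holmes, C. C. (2006).
Spatially adaptive smoothing splines.
{\em Biometrika} {\bf 93} 113--125.

Schumaker, L. L. (1981).
{\em Spline Functions: Basic Theory.} New York: Wiley.

Schwarz, K. and Krivobokova, T. (2016).
A unified framework for spline estimators.
{\em Biometrika} {\bf 103} 121--131.

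Sidorenko, A. and Riedel, K. S. (1993).
Optimal boundary kernels and weightings for local polynomial regression.
Preprint, Courant Institute; arXiv:1803.06044.

Silverman, B. W. (1984).
Spline smoothing: the equivalent variable kernel method.
{\em Ann.\ Statist.} {\bf 12} 898--916.

Wang, X., Du, P. and Shen, J. (2013).
Smoothing splines with varying smoothing parameter.
{\em Biometrika} {\bf 100} 955--970.

Zhao, L. H. (1997).
Minimax linear estimation in a white noise problem.
{\em Ann.\ Statist.} {\bf 25} 745--755.

\end{document}
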